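\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}
\usepackage{parskip}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\newcommand{\vect}[1]{\boldsymbol{#1}}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{property}{Property}[section]

\begin{document}

\title{\bf A short proof that combining the Hotelling and Simes tests is asymptotically valid}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Frostig and Benjamini test a Gaussian mean vector when $p>n$ by applying the Hotelling test to $B$ random subsets of the coordinates and passing the p-values to the Simes test. We give a short, elementary proof of their theorem that this test is asymptotically valid for every covariance matrix. Each Hotelling statistic measures an angle. When one angle is varied, the others follow it monotonically up to a negligible error, and a counting argument then bounds the level. The proof needs no covariances between statistics, no central limit theorem and no theorem on positively dependent Gaussian vectors. A further argument allows $B$ to grow with $n$, provided that $\log B=o(n^{1/5})$.
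\end{abstract}

\section{Introduction}

Many studies measure more variables than they have subjects, and begin by asking whether any variable shows an effect. Let the rows of the $n\times p$ matrix $X$ be independent $N(\vect{\mu},\Sigma_p)$ vectors, with $\Sigma_p$ unknown. The hypotheses are
\begin{equation}
H_0:\vect{\mu}=\vect{0}\qquad\qquad H_1:\vect{\mu}\neq\vect{0}.
\end{equation}
Frostig and Benjamini \cite{FB} built a test for this problem, and for its two-sample version, from two classical tests. We recall both in the form in which they will be used.

\subsection{Hotelling $T^2$ test}\label{sec:hotelling}

For a set $S$ of $m<n$ coordinates, let $X_S$ hold the corresponding columns of $X$, with sample mean $\bar X_S$ and sample covariance $\hat\Sigma_S$. The Hotelling statistic \cite{Hotelling} is $T_S^2=n\bar X_S'\hat\Sigma_S^{-1}\bar X_S$. For it to be defined, the $m\times m$ principal submatrices of $\Sigma_p$ must be invertible. We assume nothing else about $\Sigma_p$.

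Let $\Pi_S$ be the orthogonal projection of $\mathbb{R}^n$ onto the column space of $X_S$, let $u=n^{-1/2}(1,\ldots,1)'$, and let $x=X_S'u$. Since $X_S'X_S=(n-1)\hat\Sigma_S+xx'$, the Sherman--Morrison formula gives
\begin{equation}\label{eq:angle}
R_S:=\|\Pi_Su\|^2=x'(X_S'X_S)^{-1}x=\frac{T_S^2}{n-1+T_S^2}.
\end{equation}
Under $H_0$, this squared cosine follows the law
\[
\mathcal{B}=\mathrm{Beta}\Big(\frac m2,\frac{n-m}2\Big),
\]
which is the usual $F_{m,n-m}$ law on another scale. The p-value is $G(R_S)$, where $G$ is the survival function of $\mathcal{B}$. The law $\mathcal{B}$ has mean $\xi_n=m/n$ and variance at most $1/(2n)$. If $\xi_n\to\xi\in(0,1)$, its density is uniformly $O(\sqrt n)$, by Stirling's formula at the mode.

\subsection{Simes test}

Given $B$ p-values with order statistics $p_{(1)}\le\cdots\le p_{(B)}$, the Simes test \cite{Simes} rejects at level $\alpha$ if $Simes(\vect{p})=\min_k Bp_{(k)}/k\le\alpha$. Equivalently, it rejects if the count
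\[
K_\alpha(\vect{p})=\max\{k: p_{(k)}\le\alpha k/B\},\qquad \max\emptyset=0,
\]
is positive. The count $K=K_\alpha(\vect{p})$ is non-increasing in each p-value, and exactly $K$ of the p-values are at most $\alpha K/B$. With the convention $0/0=0$, it follows that
\begin{equation}\label{eq:count}
I\{Simes(\vect{p})\le\alpha\}=\sum_{i=1}^B\frac{I\{p_i\le\alpha K/B\}}{K}.
\end{equation}

Section \ref{sec:test} describes the combined test, states the theorem and explains the proof. Section \ref{sec:B} lets $B$ grow, and Section \ref{sec:two} treats two samples. The complete proof of the theorem is Section \ref{sec:proof} of the supplementary material below.

\section{The combined test}\label{sec:test}

The procedure of \cite{FB} draws subsets $S_1,\ldots,S_B$ of size $m$ independently of the data. It computes the Hotelling p-values $p_j=G(R_{S_j})$ and returns
\[
SH_{m,B}(X)=Simes(p_1,\ldots,p_B).
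\]
Under $H_0$ each $p_j$ is uniform, so the level depends only on the dependence among them. Benjamini and Yekutieli \cite{BY} showed that the Simes test is valid under positive regression dependence, which under the global null takes the following form.

\begin{property}[PRDS]
For each $i$ and each increasing set $U$, the map $x\mapsto P(\vect{p}\in U\mid p_i=x)$ is non-decreasing.
\end{property}

Two-sided p-values can violate this property. Even for two-sided $z$-tests, Zhang \cite{Zhang} lists the validity of the Simes test under an arbitrary covariance as open, and proves it in several cases. Wei \cite{Wei} bounds the level by $e\alpha$ for such tests and for chi-square tests of overlapping groups with known covariance. Ghosh, Dobriban and Sarkar \cite{GDS} prove exact validity for a particular pair of $t$ statistics. For Hotelling tests of large subsets, the nominal level holds in the limit.

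\begin{theorem}[Frostig and Benjamini {\cite[Theorem 2.1]{FB}}]\label{thm:main}
Let $B\ge1$ and $\alpha\in(0,1)$, and suppose that $\xi_n=m/n\to\xi\in(0,1)$. Then, under $H_0$,
\[
\limsup_{n,p\to\infty}P\big(SH_{m,B}(X)\le\alpha\big)\le\alpha .
\]
The dimension $p\ge m$ and the matrix $\Sigma_p$ may depend on $n$ in any way.
\end{theorem}

We write $\limsup$ because the limit need not exist when $\Sigma_p$ is arbitrary. The number $B$ is fixed here, as it is in the proof in \cite{FB}, which takes the Gaussian limit of a vector of length $B$.

That proof is the only earlier one we know, and we describe its arXiv version. It writes each statistic as a ratio of chi-square variables, computes the covariance of two numerators from spectral decompositions and fourth moments, and shows that numerators are independent of denominators. A second-order expansion in four variables then gives the sign of the covariance of two ratios. Finally, a multivariate central limit theorem leads to a Gaussian vector with the PRDS property, to which \cite{BY} is applied. The remainder of the expansion and the conditions of the limit theorem are not examined there.

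The proof below replaces this chain by one identity. Write $R_j=R_{S_j}$, fix $i$, and turn the vector $u$ towards the column space of $X_{S_i}$, so that $r=R_i$ varies. Then
\[
R_j=A+rD+2\sqrt{r(1-r)}\,C,
\]
with coefficients that are independent of $r$. The cross term $C$ is small. The slope $D$ cannot be appreciably negative, because the intercept $A$ is stochastically no larger than $R_j$. So $R_j$ is almost a non-decreasing function of $R_i$, and this bounds the mean of the $i$th term of \eqref{eq:count} by $\alpha/B+o(1)$.

Several ingredients are known. Conditioning on a statistic independent of $p_i$ is the approach of Fithian and Lei \cite{FL}. The counting step, Lemma \ref{lem:count}, is a case of Lemma 3.2 of Blanchard and Roquain \cite{BR}. Lemma \ref{lem:beta} is the classical derivation of the Hotelling law by rotations (see Wijsman \cite{Wijsman}), with a mean added. Closest in strategy is the proof of Theorem 3.4 of Wei \cite{Wei}, on two-sided $z$-tests at small levels, which also replaces the other p-values by monotone functions of $p_i$. What we add is the construction of such functions for Hotelling statistics.

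\section{Considerations for a growing $B$}\label{sec:B}

The value recommended in \cite{FB} is $B=p\log p$, which grows with the dimension. Since our proof never passes to a limit distribution, it can be adapted to this choice.

\begin{theorem}\label{thm:grow}
In the setting of Theorem \ref{thm:main}, let $B$ depend on $n$, with $\log B=o(n^{1/5})$. Then
\[
P\big(SH_{m,B}(X)\le\alpha\big)\le\alpha+O\bigg(\frac{\log^{5/4}(nB)}{n^{1/4}}\bigg)=\alpha+o(1).
\]
\end{theorem}

In particular, the recommended test is asymptotically valid whenever $\log p=o(n^{1/5})$. The proof is in Section \ref{sec:grow}, and is not needed for Theorem \ref{thm:main}.

\section{Extension to two samples}\label{sec:two}

Suppose that $X$ and $Y$ are independent Gaussian samples of sizes $n_X$ and $n_Y$, with a common mean and a common covariance. Stack them into a matrix $V$ with $n=n_X+n_Y$ rows. Let the $n-1$ columns of $H$ be an orthonormal basis of the vectors orthogonal to $(1,\ldots,1)'$, and let $v$ be the unit vector with $V'v=\sqrt{n_Xn_Y/n}\,(\bar X-\bar Y)$ that contrasts the two samples.

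The matrix $X^*=H'V$ has $n-1$ independent $N(\vect{0},\Sigma_p)$ rows, and $u=H'v$ is a unit vector. With $x=(X^*)'u=V'v$ we have $(X^*)'X^*=(n-2)\hat\Sigma+xx'$, where $\hat\Sigma$ is the pooled covariance estimator. Hence \eqref{eq:angle} holds for the two-sample statistic with $n-1$ in place of $n$. The proofs work for any unit vector $u$, so both theorems hold for two samples, with no condition on $n_X/n_Y$.

\section*{Conclusions}

The combined test is asymptotically valid because, after suitable conditioning, its p-values are almost monotone functions of any one of them. Their joint distribution does not have to be found. The argument does not decide whether the level is at most $\alpha$ in finite samples. It also does not cover unequal covariance matrices, or growth of $B$ beyond that in Theorem \ref{thm:grow}.

\clearpage
\appendix
\renewcommand{\thesection}{S\arabic{section}}

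\begin{center}
\textbf{\large Supplementary Materials}
\end{center}

\section{Theorem and Lemmas}\label{sec:proof}

All the bounds below are uniform in $p$, $\Sigma_p$ and $S_1,\ldots,S_B$, so we treat the subsets as fixed. Write $X_j$, $\Pi_j$, $R_j$ for $X_{S_j}$, $\Pi_{S_j}$, $R_{S_j}$, and let $z^\pm=\max(\pm z,0)$.

Under $H_0$, the law of $X$ is unchanged by left multiplication by an independent, uniformly distributed orthogonal matrix $Q$. This multiplication turns every $R_j$ into $\|\Pi_jQ'u\|^2$. We may therefore take $u$ in \eqref{eq:angle} to be uniform on the unit sphere and independent of $X$, and we do so from now on.

\begin{theorem}\label{thm:mono}
For each $i$ there is a random element $W_i$, independent of $R_i$, with the following property. For each $j$ there is a function $\tilde R_{ij}$ of $(W_i,R_i)$ that is non-decreasing in $R_i$ and satisfies $\tilde R_{ij}-R_j=O_P(1/n)$.
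\end{theorem}

The proof uses one lemma.

\begin{lemma}\label{lem:beta}
Let the $n\times m$ matrix $Y=M+Z$ have rank $m$ almost surely, where $M$ is fixed and the rows of $Z$ are independent $N(\vect{0},\Omega)$ vectors. Let $\Pi$ project onto the column space of $Y$. If $b$ is a fixed unit vector with $b'M=0$, then $\|\Pi b\|^2$ is stochastically no larger than $\mathcal{B}$.
\end{lemma}

\begin{proof}
Since $\Pi$ is continuous in $Y$ at matrices of full rank, it is enough to treat invertible $\Omega$: add independent $N(0,\eta)$ noise to the entries and let $\eta\to0$. Multiplying $Y$ on the right by an invertible matrix does not change $\Pi$, so we may take $\Omega=I$. Rotating $\mathbb{R}^n$, we may take $b=e_1$.

The first row $y$ of $Y$ is now standard Gaussian. Condition on $y$, and multiply $Y$ on the right by an orthogonal matrix that turns $y$ into $(\|y\|,0,\ldots,0)$. The entries of the other rows remain independent Gaussians of variance one. Condition also on the last $m-1$ columns, which are orthogonal to $e_1$. The part of the first column orthogonal to them is $\|y\|e_1+w$, where $w$ is a shifted standard Gaussian vector in the $(n-m)$-dimensional space orthogonal to these columns and to $e_1$. Hence
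\[
\|\Pi e_1\|^2=\frac{\|y\|^2}{\|y\|^2+\|w\|^2}.
\]
Here $\|y\|^2\sim\chi^2_m$. Conditionally, $\|w\|^2$ is non-central $\chi^2_{n-m}$, so it is stochastically at least $\chi^2_{n-m}$. Replacing it by an independent $\chi^2_{n-m}$ variable gives the law $\mathcal{B}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:mono}]
Put $r=R_i$, and let $a$ and $b$ be the unit vectors along $\Pi_iu$ and $u-\Pi_iu$, so that
\[
u=\sqrt r\,a+\sqrt{1-r}\,b.
\]
Given $X$, rotational symmetry makes $a$, $b$ and $r$ independent, with $a$ uniform on the unit sphere of the column space of $X_i$ and $r\sim\mathcal{B}$. Thus $W_i=(X,a,b)$ is independent of $r$. Expanding $\|\Pi_ju\|^2$ gives
\begin{equation}\label{eq:expand}
R_j=A+rD+\phi(r)C,\qquad \phi(r)=2\sqrt{r(1-r)}\le1,
\end{equation}
where $A=\|\Pi_jb\|^2$, $D=\|\Pi_ja\|^2-A$ and $C=a'\Pi_jb$ are functions of $W_i$. Define
\[
\tilde R_{ij}=A+\xi_nD+\phi(\xi_n)C+(r-\xi_n)D^+ .
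\]
This is non-decreasing in $r$, and
\begin{equation}\label{eq:error}
\tilde R_{ij}-R_j=(r-\xi_n)D^--\big(\phi(r)-\phi(\xi_n)\big)C.
\end{equation}
It remains to show that each of the four factors on the right is $O_P(n^{-1/2})$.

For $r-\xi_n$ and $\phi(r)-\phi(\xi_n)$, this holds because $r\sim\mathcal{B}$ and $\phi$ is smooth near $\xi$. For $C$, the uniformity of $a$ gives $E(C^2\mid X,b)=\|\Pi_i\Pi_jb\|^2/m\le1/m$. For $D^-$, \eqref{eq:expand} gives
\begin{equation}\label{eq:slope}
rD^-\le(A-\xi_n)^++|R_j-\xi_n|+|C|.
\end{equation}
By Gaussian regression, $X_j=X_i\Gamma+Z$, where $\Gamma$ is fixed and $Z$ has i.i.d.\ centered Gaussian rows and is independent of $(X_i,u)$. The vector $b$ is a function of $(X_i,u)$, and $b'X_i\Gamma=0$. Lemma \ref{lem:beta}, applied given $(X_i,u)$, shows that $A$ is stochastically no larger than $\mathcal{B}$. Since also $R_j\sim\mathcal{B}$, the right side of \eqref{eq:slope} is $O_P(n^{-1/2})$. So is $D^-$, because $r\to\xi>0$ in probability.
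\end{proof}

Let $\tilde p_{ij}=G(\tilde R_{ij})$ and $\tilde{\vect{p}}_i=(\tilde p_{i1},\ldots,\tilde p_{iB})$.

\begin{lemma}\label{lem:count}
For $t>0$ and $\tilde K_i=K_t(\tilde{\vect{p}}_i)$,
\[
E\bigg(\frac{I\{p_i\le t\tilde K_i/B\}}{\tilde K_i}\bigg)\le\frac tB .
\]
\end{lemma}

\begin{proof}
Given $W_i$, the p-value $p_i$ is uniform and $\tilde K_i=k(p_i)$ for a non-increasing integer-valued function $k$. Let $J=\{x\in(0,1):x\le tk(x)/B\}$, which we may assume is not empty, and let $k_0=k(x_0)$, with $x_0\in J$, be the least value of $k$ on $J$. Every $x\in J$ has $x\le x_0$ or $k(x)=k_0$, and in both cases $x\le tk_0/B$. Hence $\int_J dx/k(x)\le t/B$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
The density of $\mathcal{B}$ is $O(\sqrt n)$, so Theorem \ref{thm:mono} gives $\tilde p_{ij}-p_j=O_P(n^{-1/2})$. The counts $K=K_\alpha(\vect{p})$ and $\tilde K_i=K_\alpha(\tilde{\vect{p}}_i)$ agree unless one of the thresholds $\alpha k/B$ lies between some $p_j$ and $\tilde p_{ij}$. As each $p_j$ is uniform,
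\[
P(K\ne\tilde K_i)\le 2B^2n^{-1/4}+P\Big(\max_j|\tilde p_{ij}-p_j|>n^{-1/4}\Big)\to0 .
\]
By \eqref{eq:count} and Lemma \ref{lem:count},
\[
P\big(SH_{m,B}(X)\le\alpha\big)\le\sum_{i=1}^B\Big(\frac\alpha B+P(K\ne\tilde K_i)\Big)=\alpha+o(1).\qedhere
\]
\end{proof}

\section{Letting the number of subsets $B$ grow}\label{sec:grow}

When $B$ grows, the bound above on $P(K\neq\tilde K_i)$ is too weak. We compare the counts at nearby levels instead, and average over the level, a device also used in \cite[Theorem 3.4]{Wei}. We need one published inequality \cite{MA}: if $U\sim\mathrm{Beta}(s_1,s_2)$ and $x>0$, then
\begin{equation}\label{eq:tail}
P(|U-EU|>x)\le2\exp\{-2(s_1+s_2+1)x^2\}.
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:grow}]
Put $\ell=\log(nB)$ and $\delta=\sqrt{6\ell/m}$, so that $\delta\to0$. Throughout, $n$ is large and the implied constants depend only on $\xi$. Let $\mathcal{E}$ be the event that, for all pairs $i,j$, the quantities in \eqref{eq:expand} satisfy
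\[
|R_j-\xi_n|\le\delta,\qquad A\le\xi_n+\delta,\qquad |C|\le\delta .
\]
Recall that $R_j\sim\mathcal{B}$ and that $A$ is stochastically no larger. Given $(X,b)$, the variable $C$ is $\|\Pi_i\Pi_jb\|\le1$ times a coordinate of a uniform unit vector in $\mathbb{R}^m$. Such a coordinate has the law of $2U-1$ with $U\sim\mathrm{Beta}(\frac{m-1}2,\frac{m-1}2)$. By \eqref{eq:tail}, each of the at most $3B^2$ conditions fails with probability at most $2e^{-m\delta^2/2}=2(nB)^{-3}$. So $P(\mathcal{E}^c)\le6n^{-3}$. On $\mathcal{E}$, \eqref{eq:error} and \eqref{eq:slope} give $\tilde R_{ij}-R_j=O(\delta^2)$ for all $i,j$.

The density $f$ of $\mathcal{B}$ satisfies
\[
(\log f)'(x)=\frac{n(\xi_n-x)/2+2x-1}{x(1-x)}=O(n\delta)\qquad\text{for }|x-\xi_n|\le3\delta .
\]
Let $h=1/(n\delta)\le\delta$. If $|x-\xi_n|\le2\delta$, then $f$ varies by a bounded factor on $[x,x+h]$, so $hf(x)=O(G(x))$. That is, $(\log G)'(x)=O(n\delta)$. It follows that, on $\mathcal{E}$,
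\[
e^{-\varepsilon}p_j\le\tilde p_{ij}\le e^{\varepsilon}p_j\quad\text{for all }i,j,
\]
with a non-random positive $\varepsilon=O(n\delta^3)=O(\ell^{3/2}n^{-1/2})$.

For $t>0$, write $K_t=K_t(\vect{p})$ and $\tilde K_i=K_{te^\varepsilon}(\tilde{\vect{p}}_i)$. On $\mathcal{E}$ we have $K_t\le\tilde K_i\le K_{te^{2\varepsilon}}$, so at least $K_t$ indices $i$ satisfy $p_i\le te^\varepsilon\tilde K_i/B$. Summing Lemma \ref{lem:count} over $i$, at level $te^\varepsilon$, gives
\[
E\big(I_{\mathcal{E}}\,K_t/K_{te^{2\varepsilon}}\big)\le te^{\varepsilon}.
\]
Average this inequality over the levels $t=\alpha e^{2l\varepsilon}$, $l=0,\ldots,L-1$. If $K_\alpha\ge1$, the product of the $L$ ratios telescopes and is at least $1/B$, so their arithmetic mean is at least $B^{-1/L}$. Therefore
\[
P(K_\alpha\ge1)\le\alpha B^{1/L}e^{2L\varepsilon}+6n^{-3}.
\]
For $L=\lceil\sqrt{\ell/\varepsilon}\,\rceil$, the factor multiplying $\alpha$ is at most $\exp(3\sqrt{\ell\varepsilon}+2\varepsilon)$. This is $1+O(\ell^{5/4}n^{-1/4})$, since $\ell=o(n^{1/5})$.
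\end{proof}

\end{document}
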